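# Sherali-Adams Approximation Schemes for Constraint Satisfaction Problems That Are Nearly as Dense as Their Minors

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\nabla(G)$ be the largest ratio of edges to vertices in a minor of $G$. Consider an unweighted Max-2-CSP instance over a fixed domain whose constraint graph $G$ has average degree $\bar d$. We prove that $\mathrm{poly}(\nabla(G)/\bar d,1/\epsilon)$ rounds of the Sherali-Adams hierarchy have additive integrality gap at most $\epsilon$. When $\nabla(G)/\bar d$ is bounded, we also obtain an efficient randomized approximation scheme. Dense graphs and graphs excluding a fixed minor are the two extremes of this condition, and the theorem covers every degree in between. It extends to weighted instances and to any fixed arity, with an effective degree in place of $\bar d$.

The proof rests on a structural theorem. If each vertex of $G$ is kept with probability $p$, then deleting an $\epsilon$ fraction of the surviving vertex weight, in expectation, leaves treewidth polynomial in $1+p\nabla(G)$ and $1/\epsilon$.

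**Keywords** Sherali-Adams hierarchy, approximation schemes, constraint satisfaction problems, graph minors, treewidth, vertex sampling

## 1 Introduction

An instance of Max-$k$-CSP consists of variables over a finite domain and payoff functions on $k$ variables each. The task is to maximize the average payoff. Unless P = NP, the problem has no polynomial-time approximation scheme (PTAS). Two classical restrictions on the placement of the constraints yield a PTAS whatever the payoffs are.

The first is density. Arora, Karger and Karpinski [3] gave a PTAS for instances with $\Omega(n^k)$ constraints. Yoshida and Zhou [25] showed that a constant number of rounds of the Sherali-Adams (SA) hierarchy accounts for this result and for several extensions of it.

The second is the absence of a fixed minor. Baker's method [4] handles planar graphs, and it extends to every proper minor-closed class [12, 13]. Constantly many SA rounds suffice here too [24].

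The two methods deteriorate in opposite directions. On a $K_r$-minor-free graph of average degree $\bar d$, the first uses a number of rounds that grows with $n/\bar d$, and the second uses a number that grows with $r$. Neither gives a PTAS when $\bar d$ and $r$ are both near $\sqrt n$.

### 1.1 Density relative to minors

For a graph $G$, let
$$\nabla(G)=\max\{|E(H)|/|V(H)| : H\text{ is a nonempty simple minor of }G\}.$$
We always have $\bar d/2\le\nabla(G)\le n/2$. Moreover, $\nabla(G)$ is at most the treewidth of $G$, and it is $O(r\sqrt{\log r})$ if $G$ has no $K_r$ minor [20].

Dense graphs satisfy $\nabla(G)=O(\bar d)$. So do graphs that exclude a fixed minor, once isolated vertices are discarded. In both families, no minor is much denser than the graph itself. We show that this property alone gives an approximation scheme.

### 1.2 Our results

**Theorem 1 (Informal version of Theorem 4)** *For unweighted Max-2-CSP over a fixed domain, $\ell=\mathrm{poly}(\nabla(G)/\bar d,1/\epsilon)$ SA rounds have additive integrality gap at most $\epsilon$. Given an upper bound on $\nabla(G)$, and with $\ell$ defined from that bound, an assignment of expected value at least the optimum minus $\epsilon$ can be found in time $2^{O(\ell)}\mathrm{poly}(n)$.*

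The formal statement allows weights and any arity $k$. It gives a PTAS for unweighted instances with $\Omega(n\nabla(G)^{k-1})$ distinct scopes. Thus the threshold $n^k$ for dense instances can be lowered to $n\nabla(G)^{k-1}$. A polynomial dependence on $\nabla(G)/\bar d$ is necessary, however large the degree is (Section 8).

#### 1.2.1 A new structural guarantee

**Theorem 2 (Informal version of Theorem 3)** *Let $G$ have nonnegative vertex weights, and keep each vertex independently with probability $p$. One can delete an $\epsilon$ fraction of the surviving weight, in expectation, so that the rest has treewidth $\mathrm{poly}(1+p\nabla(G),1/\epsilon)$.*

The bound depends on $p$ and $\nabla(G)$ only through their product. Sampling at rate $O(1/\nabla(G))$ therefore leaves constant treewidth after the deletion, however large $\nabla(G)$ is.

### 1.3 Proof overview

We sample the variables at a rate $p$ of order $1/\bar d$. After deleting little weight, the sample has small treewidth, so the SA relaxation is exact on it. A few rounds of best responses then turn an assignment of the sample into an almost equally good assignment of the whole instance.

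Most of the work goes into Theorem 2. Sorting the vertices by weight reduces it to the following claim. For any set of terminals, a cheap set of vertices breaks the sample into components with few terminals each.

To prove the claim, we use the fact that $G$ contains about $1/p$ disjoint samples. Suppose that a typical sample has many disjoint paths across any partition of the terminals into small blocks. A theorem on confluent flows converts these paths into large stars in a minor of $G$. Repeating this with fresh samples, as in a cut-matching game, gives a minor of maximum degree about $1/p$ that cannot be cut cheaply into small blocks. Contracting a random forest in that minor produces a minor denser than $\nabla(G)$, which is impossible. When $p$ is too large for this argument, we use a separator theorem with vertex costs.

### 1.4 Comparison to previous works

Romero, Wrochna and Živný [24] unify dense and sparse schemes through *pliability*, which gives round bounds independent of the domain size. Their dense case requires all constraints to use one symmetric predicate. They show that the orientations of a class of unbounded average degree are not pliable. We fix the domain and allow arbitrary payoffs. DeHaan and Lee [11] give schemes under different hypotheses, namely for interval graphs and for bounded rank-width.

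Vertex sampling is known to preserve the optimum of dense CSPs [1] and of regular CSPs of large degree [5]. Bender and Krauthgamer [6] proved an optimal version for Max-Cut without regularity, using symmetrization and contraction. Section 4 uses the same tools, together with the group-by-group best responses of [16]. Our contribution is the bound on the treewidth of the sample. That bound is easy if $G$ itself has treewidth $O(\bar d)$, but Section 8 shows that our graphs can be far from having this property.

For $p=1$, Theorem 2 is the fractional treewidth-fragility of minor-closed classes [13, 14]. Dvořák [15] proved this without the graph minor structure theorem, and that theorem now has polynomial bounds [17]. We use none of these results. Lemma 9 adapts the separator proof of Alon, Seymour and Thomas [2]. Krivelevich and Nenadov [21] used random walks to build large minors in expanders, an idea related to Lemma 10. The potential in Lemma 11 is modeled on the entropy analysis of the cut-matching game [19].

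Our exponents are large and unoptimized. On dense instances, the $O(1/\epsilon^2)$ bound of [25] is better. We do not treat the locally dense instances, cardinality constraints or assignment problems of that paper.

### 1.5 Organization

Section 2 fixes notation and states the results we cite. Section 3 proves the structural theorem from a scattering lemma. Section 4 lifts assignments from the sample, and Section 5 proves the main theorem. Sections 6 and 7 prove the scattering lemma. Section 8 gives two limiting examples.

## 2 Preliminaries

The symbols $C_0,C_1,\dots$ denote absolute constants. A *$p$-sample* of a set contains each element independently with probability $p$. For a real function $c$ on a set, $c(Y)=\sum_{v\in Y}c(v)$.

*Graph theoretic notions:* Graphs are simple. The set $N(R)$ consists of the vertices outside $R$ with a neighbor in $R$. Throughout, $h\ge1$ is an upper bound on $\nabla(G)$. Then $G$ has no $K_a$ minor for $a=\lfloor2h\rfloor+2\le4h$.

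We use the elimination characterization of treewidth. Suppose the vertices are ordered so that each $v$ reaches at most $W$ earlier vertices by paths whose inner vertices are all later than $v$. Then the order yields a tree decomposition of width at most $W$ in polynomial time.

Let $\Pi$ be a partition of a set $T$ of *terminals*. We write $\Pi(v)$ for the block containing $v$. A *$\Pi$-path* joins terminals of different blocks and has no inner terminal. The following is a standard consequence of Mader's min-max formula.

**Lemma 1 ([22])** *If at most $\nu$ $\Pi$-paths can be pairwise vertex-disjoint, then some set of at most $2\nu$ vertices meets all $\Pi$-paths.*

The next lemma is the demand maximization theorem for confluent flows.

**Lemma 2 ([9])** *Let a digraph have designated sinks and nonnegative vertex demands. Suppose all demand can be routed fractionally to the sinks with at most one unit of flow at each vertex. Then there are vertex-disjoint trees, each directed towards its own sink, such that the sum over the trees of $\min\{1,\text{demand in the tree}\}$ is at least a third of the total demand.*

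*Analytic notions:* Let $P$ be the transition matrix of simple random walk on a graph. It is self-adjoint for $\langle f,g\rangle=\sum_v\deg(v)f(v)g(v)$. We need the local Cheeger inequality.

**Lemma 3 (see [10])** *If every $A'\subseteq A$ has at least $\eta\sum_{v\in A'}\deg(v)$ outgoing edges, then $\langle f,Pf\rangle\le(1-\eta^2/2)\langle f,f\rangle$ for all $f$ supported on $A$.*

In the next lemma, the $\zeta$'s are independent uniform signs. Part (a) is Maurer's contraction inequality [23] applied to the maximum function. Part (b) is the usual sub-Gaussian maximal inequality.

**Lemma 4** *(a) For real functions $f_{u,a}$ on a finite set,*
$$\mathbf E\max_x\sum_u\zeta_u\max_a f_{u,a}(x)\le\sqrt2\,\mathbf E\max_x\sum_{u,a}\zeta_{u,a}f_{u,a}(x).$$
*(b) For a finite set $\mathcal Y$ of vectors, $\mathbf E\max_{y\in\mathcal Y}\sum_i\zeta_iy_i\le\sqrt{2\ln|\mathcal Y|}\,\max_{y\in\mathcal Y}\|y\|_2$.*

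*Constraint satisfaction problems:* Let $k\ge2$, and let $D$ be a domain of size $q\ge2$. An instance $\mathcal I$ has a set $V$ of $n$ variables, a distribution $\omega$ on $k$-subsets of $V$, and payoffs $P_e:D^e\to[0,1]$. The sets in the support of $\omega$ are the *scopes*. The value of $x\in D^V$ is $\mathbf{val}(x)=\sum_e\omega(e)P_e(x)$, and its maximum is $\mathbf{opt}(\mathcal I)$. The *constraint graph* $G$ joins two variables if they share a scope.

A solution $\mu$ of the $\ell$-round SA relaxation gives a distribution $\mu_S$ on $D^S$ for each $|S|\le\ell$, consistent under taking marginals. Its value is $\mathbf{val}_{\rm LP}(\mu)=\sum_e\omega(e)\mathbf E_{\mu_e}P_e$.

*Effective degree:* Let $\mathcal A$ be the family of $(k-1)$-sets contained in scopes, and write $A+u$ for $A\cup\{u\}$. The *effective degree* $d$ of $\omega$ is defined by
$$\sum_{A\in\mathcal A}\Big(\sum_{u\notin A}\omega(A+u)^2\Big)^{1/2}=\frac k{\sqrt d}.$$
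Since $\sum_{A,u}\omega(A+u)=k$, we have $d\ge1$. Cauchy–Schwarz gives
$$d\ge\frac{k}{|\mathcal A|\max_e\omega(e)}.\tag{1}$$
In particular, $d\ge\bar d$ when $k=2$ and $\omega$ is uniform on the edges of $G$.

## 3 Treewidth of random induced subgraphs

### 3.1 Scattering the terminals

**Definition 1** A vertex set $Y$ *$t$-scatters* $T$ in a graph $H$ if every component of $H-Y$ contains at most $t$ vertices of $T$.

The following lemma is the core of the paper. Its proof is in Section 6.

**Lemma 5** *Let $\nabla(G)\le h$ and $T\subseteq V(G)$ with $|T|\le N$. Let $c:V(G)\to(0,1]$ satisfy $\sum_vc(v)^2\le9N$. Let $p\in(0,1]$, $\gamma\in(0,1/2]$ and $t=((1+ph)/\gamma)^{C_1}$. For a $p$-sample $U$ of $V(G)$, the cheapest set that $t$-scatters $T$ in $G[U]$ has expected cost at most $\gamma pN$.*

Such sets can be found approximately by the rounding of [7], as in [18]. We include the argument because we need vertex costs.

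**Lemma 6** *Let $t\ge1$. If some set of cost $z$ $t$-scatters $T$ in $H$, then a randomized polynomial-time algorithm finds a set that $2t$-scatters $T$ and has expected cost at most $4(1+\ln4t)z$.*

*Proof* For $y\in\mathbb R_{\ge0}^{V(H)}$, let $\mathrm{dist}(a,v)$ be the least $y$-weight of a path from $a$ to $v$, counting both ends. Minimize $\sum_vc(v)y_v$ subject to
$$\sum_{b\in T}\max\{0,1-\mathrm{dist}(a,b)\}\le t\qquad(a\in T).$$
This can be written as a linear program of polynomial size, and its value is at most $z$.

Choose a uniform $r\in[0,1/4]$ and a uniform order of $T$. A terminal $a$ *reaches* $v$ if $\mathrm{dist}(a,v)-y_v\le r$. Assign each reached vertex $v$ to the first terminal $a$ reaching it, and delete $v$ if $\mathrm{dist}(a,v)>r$.

If an undeleted vertex is assigned to $a$, then $a$ reaches all its neighbors. By symmetry, its undeleted neighbors are also assigned to $a$. Every terminal reaches itself. So a remaining component with a terminal lies within distance $1/4$ of a single terminal, and it contains at most $4t/3$ terminals.

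If $y_v\ge1/4$, then $v$ is deleted with probability at most $4y_v$. Otherwise, the terminals that can reach $v$ are pairwise within distance $3/4$, so there are at most $4t$ of them. The $i$th closest deletes $v$ only if it precedes the $i-1$ closer ones and $r$ falls in an interval of length $y_v$. This has probability at most $4y_v/i$. Summing over $i$ proves the lemma. ∎

### 3.2 From scattering to treewidth

**Theorem 3** *Let $G=(V,E)$ satisfy $\nabla(G)\le h$. Let $w:V\to\mathbb R_{\ge0}$, $p\in(0,1]$ and $\epsilon\in(0,1/2]$, and let $U$ be a $p$-sample of $V$. Given these data, a randomized polynomial-time algorithm finds a set $X\subseteq U$ with $\mathbf E\,w(X)\le\epsilon p\,w(V)$, and a tree decomposition of $G[U\setminus X]$ of width at most $((1+ph)/\epsilon)^{C_2}$.*

*Proof* Put $\gamma=\epsilon/12$. List the vertices as $v_1,\dots,v_n$ in order of nonincreasing weight. For $2^j\le n$, let
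$$L_j=\{v_i:2^j\le i<2^{j+1}\},\qquad S_j=\{v_i:i<2^j\},\qquad w_j=w(v_{2^j}).$$
Then $\sum_j2^jw_j\le2w(V)$. For each $j$ we put three sets into $X$.

*The first set.* In $G-S_j$, take $L_j$ as the terminals, and give each vertex of $L_i$ the cost $(2/3)^{i-j}$ for $i\ge j$. The squared costs sum to at most $9\cdot2^j$. Apply Lemma 5 with $N=2^j$ and with $(\gamma/(1+ph))^{C}$ in place of $\gamma$, and then apply Lemma 6. A large enough constant $C$ absorbs the logarithmic loss.

We obtain a set $Y_j$ of expected cost at most $\gamma p2^j$ that $t$-scatters $L_j$ in $G[U\setminus S_j]$. Here $t\ge1$ is polynomial in $(1+ph)/\gamma$. The computation does not look at $U\cap S_j$. For $i\ge j$,
$$\mathbf E|Y_j\cap L_i|\le\gamma p2^j(3/2)^{i-j}=\gamma p2^i(3/4)^{i-j}.\tag{2}$$

*The second set.* Let $b=8th/\gamma$. Call a component of $G[U\setminus S_j]-Y_j$ *wide* if, in $G$, it has more than $b$ neighbors in $S_j$. Put into $X$ the vertices of $L_j$ in wide components.

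To count them, couple $\lfloor1/p\rfloor\ge1/(2p)$ pairwise disjoint $p$-samples of $V\setminus S_j$, and run the first step on each. Suppose they have $m$ wide components in total. Contracting these gives a minor of $G$ with at most $m+2^j$ vertices and at least $bm$ edges. Hence $bm\le h(m+2^j)$, and so $m\le2h2^j/b$.

A single sample therefore has at most $4ph2^j/b$ wide components in expectation. Each contains at most $t$ vertices of $L_j$. So the second set has expected size at most $\gamma p2^j$.

*The third set.* Now reveal $U\cap S_j$. If a component is not wide but has more than $pb/\gamma$ neighbors in $U\cap S_j$, put its vertices of $L_j$ into $X$. By Markov's inequality, this adds at most $\gamma p2^j$ vertices in expectation.

Summing (2) over $j\le i$ and adding the other two sets gives $\mathbf E|X\cap L_i|\le6\gamma p2^i$. Thus $\mathbf E\,w(X)\le12\gamma p\,w(V)$.

Finally, let $v\in L_j\cap(U\setminus X)$, and let $F$ be its component in $G[U\setminus S_j]-Y_j$. Take a path in $G[U\setminus X]$ from $v$ to an earlier vertex, with all inner vertices later than $v$. The inner vertices lie in $F$. So the path ends in $F\cap L_j$ or at a neighbor of $F$ in $U\cap S_j$. Since $v\notin X$, there are at most $t+pb/\gamma=t+8tph/\gamma^2$ possible ends. ∎

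## 4 Lifting assignments from the sample

In this section, $V$ is partitioned into groups $V_1,\dots,V_g$. We set $\omega(e)=0$, without renormalizing, whenever $e$ meets a group twice. The number $d$ remains the effective degree of the original distribution.

For a $p$-sample $U$, let $\xi_v=\mathbf 1[v\in U]/p$. Let $z^i$ equal $\xi$ on $V_1\cup\dots\cup V_i$ and equal $1$ elsewhere. Write $z^i_S=\prod_{v\in S}z^i_v$ and
$$\mathbf{val}_i(x)=\sum_e\omega(e)z^i_eP_e(x).$$
Thus $\mathbf{val}_g$ is the rescaled value on the sample, and $\mathbf{val}_0$ is the value on all variables. Put $\sigma_{A,i}=(\sum_{u\in V_i\setminus A}\omega(A+u)^2)^{1/2}$. By Cauchy–Schwarz,
$$\sum_{A,i}\sigma_{A,i}\le k\sqrt{g/d}.\tag{3}$$

**Lemma 7** *Let $x^g\in D^V$ depend on $U$ in any way. In polynomial time one can compute $x^0\in D^V$ with*
$$\mathbf E\,\mathbf{val}_0(x^0)\ge\mathbf E\,\mathbf{val}_g(x^g)-4k^{3/2}q\sqrt{g/(pd)}.$$

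*Proof* We construct $x^{i-1}$ from $x^i$ for $i=g,\dots,1$. For $u\in V_i$ and $a\in D$, let
$$f_{u,a}(x)=\sum_{A\not\ni u}\omega(A+u)\,z_A^{i-1}P_{A+u}(x_A,a),\qquad f_u=\max_af_{u,a}.$$
These functions depend on neither $x$ nor $\xi$ inside $V_i$. Obtain $x^{i-1}$ by giving every $u\in V_i$ a value $a$ that maximizes $f_{u,a}(x^i)$. Then
$$\mathbf{val}_i(x^i)-\mathbf{val}_{i-1}(x^{i-1})\le\max_x\sum_{u\in V_i}(\xi_u-1)f_u(x).$$

Condition on $z^{i-1}$. By symmetrization and Lemma 4(a), the expectation of the right side is at most
$$2\,\mathbf E\max_x\sum_{u\in V_i}\zeta_u\xi_uf_u(x)\le2\sqrt2\sum_Az_A^{i-1}\,\mathbf E\max_{x_A}\sum_{u\in V_i\setminus A,\;a\in D}\zeta_{u,a}\xi_u\,\omega(A+u)P_{A+u}(x_A,a).$$
There are $q^{k-1}$ choices of $x_A$, and $\mathbf E\xi_u^2=1/p$. By Lemma 4(b) and Jensen's inequality, the last expectation is at most $\sigma_{A,i}\sqrt{2kq\ln q/p}$. Now use $\mathbf Ez_A^{i-1}=1$, sum over $i$, and apply (3). ∎

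We also need sampled degrees to be close to true degrees. Let
$$w(v)=\sum_{e\ni v}\omega(e),\qquad\hat w(v)=\sum_{e\ni v}\omega(e)z^g_{e\setminus\{v\}}.$$

**Lemma 8** $\sum_v\mathbf E|\hat w(v)-w(v)|\le k^2\sqrt{g/(pd)}$.

*Proof* Telescoping over the groups gives
$$\hat w(v)-w(v)=\sum_i\sum_{A\ni v}z^{i-1}_{A\setminus\{v\}}\sum_{u\in V_i\setminus A}\omega(A+u)(\xi_u-1).$$
The innermost sum is independent of $z^{i-1}$. It has mean zero and variance at most $\sigma_{A,i}^2/p$. Each $A$ contains fewer than $k$ vertices, so (3) finishes the proof. ∎

## 5 Putting things together

**Theorem 4** *Let $\mathcal I$ be a $k$-CSP instance with domain size $q$, effective degree $d$ and constraint graph $G$. Let $h\ge\max\{1,\nabla(G)\}$, let $\epsilon\in(0,1/2]$, and put*
$$\ell=\Big\lceil\big(kq(1+h/d)/\epsilon\big)^{C_0}\Big\rceil.$$
*The $\ell$-round SA relaxation has value at most $\mathbf{opt}(\mathcal I)+\epsilon$. Given $\mathcal I$, $h$ and $\epsilon$, a randomized algorithm finds an assignment of expected value at least $\mathbf{opt}(\mathcal I)-\epsilon$ in time $q^{O(\ell)}\mathrm{poly}(|\mathcal I|)$.*

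*Proof* Let $g=\lceil2k^2/\epsilon\rceil$. By the method of conditional expectations, partition $V$ into $g$ groups so that the scopes meeting a group twice have weight at most $\binom k2/g\le\epsilon/4$. Discard these scopes, and let $U$ be a $p$-sample with
$$p=\min\Big\{1,\frac{256k^4q^2g}{\epsilon^2d}\Big\}.$$
If $p<1$, the errors in Lemmas 7 and 8 are at most $\epsilon/4$ each. If $p=1$, then $\xi\equiv1$ and neither step loses anything.

Apply Theorem 3 with the weights $w$ of Section 4 and error $\epsilon/(4k)$. Since $w(V)\le k$, we get $\mathbf E\,w(X)/p\le\epsilon/4$. For a suitable $C_0$, the decomposition of $G[U\setminus X]$ has bags of size at most $\ell$.

Every scope is a clique of $G$, so each scope inside $U\setminus X$ lies in a bag. Optimize over these scopes by dynamic programming. Extend the result arbitrarily to $x^g\in D^V$, and output the assignment $x^0$ of Lemma 7.

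Let $\mu$ be any $\ell$-round SA solution. Sample values from $\mu$ bag by bag down the decomposition, conditioning on the values shared with the parent bag. This gives a true distribution that agrees with $\mu$ on every bag. Hence
$$\mathbf{val}_g(x^g)\ge\sum_e\omega(e)z_e^g\,\mathbf E_{\mu_e}P_e-\sum_{v\in X}\hat w(v)/p.$$
The first sum has expectation at least $\mathbf{val}_{\rm LP}(\mu)-\epsilon/4$. The second sum is at most
$$w(X)/p+\sum_v\xi_v|\hat w(v)-w(v)|.$$
As $\xi_v$ is independent of $\hat w(v)$, this has expectation at most $\epsilon/2$. Lemma 7 now gives $\mathbf E\,\mathbf{val}(x^0)\ge\mathbf{val}_{\rm LP}(\mu)-\epsilon$. Taking $\mu$ optimal proves both claims. ∎

**Corollary 1** *Fix $k$, $q$ and $\Delta>0$, and let $h\ge\max\{1,\nabla(G)\}$ be given. In each of the following cases, $\mathrm{poly}(1/\epsilon)$ SA rounds have additive gap at most $\epsilon$, and expected additive error $\epsilon$ is attainable in time $2^{\mathrm{poly}(1/\epsilon)}\mathrm{poly}(|\mathcal I|)$:*

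1. *$\omega$ is uniform on at least $\Delta nh^{k-1}$ scopes;*
2. *$\omega(e)\le1/\big(\Delta\binom nk\big)$ for all $e$;*
3. *$\omega$ is arbitrary and $h\le1/\Delta$.*

*Proof* In case 1, $G$ is $2h$-degenerate, so $|\mathcal A|\le n(2h)^{k-2}$ and (1) gives $d=\Omega(h)$. In case 2, (1) gives $d\ge\Delta(n-k+1)$, and we may replace $h$ by $n$. In case 3, use $d\ge1$. ∎

If every payoff function attains the value $1$, then $\mathbf{opt}(\mathcal I)\ge q^{-k}$. In that case these are also multiplicative approximation schemes.

## 6 Proof of Lemma 5

### 6.1 The case of high sampling rates

For large $p$ we scatter the terminals in $G$ itself.

**Lemma 9** *Under the hypotheses of Lemma 5, some set of cost at most $\gamma N$ $t_0$-scatters $T$ in $G$, where $t_0=(176h^2/\gamma)^2$.*

*Proof* Let $a\le4h$ be such that $G$ has no $K_a$ minor, and let $\beta=(\sum_vc(v)^2)^{1/2}$. Call a set *heavy* if it contains more than half of $T$. We first find a set $Z$ of cost at most $a^2\beta$ such that $G-Z$ has no heavy component.

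Suppose there is none. Consider a heavy connected set $R$, together with disjoint connected sets $K_1,\dots,K_m$ outside $R$, such that:

- the sets $K_1,\dots,K_m,R$ are pairwise adjacent;
- $N(R)\subseteq\bigcup_iK_i$, and $c(N(R)\cap K_i)\le a\beta$ for every $i$.

The heavy component of $G$, with $m=0$, is an example. Choose a configuration with $|R|$ minimum. The first condition gives $m\le a-2$.

For $v\in R$, let $d_i(v)$ be the least cost of a path in $G[R]$ from $N(K_i)\cap R$ to $v$, counting both ends. For $r_i\in[0,\beta]$, put
$$B_i=\{v\in R:d_i(v)-c(v)\le r_i\},\qquad Z_i=\{v\in B_i:d_i(v)>r_i\}.$$
A uniform $r_i$ puts $v$ in $Z_i$ with probability at most $c(v)/\beta$. So we can fix $r_i$ with $c(Z_i)\le\beta$. The set $B_i$ is nonempty and $K_i\cup B_i$ is connected. Among the vertices of $K_i\cup B_i$, only those in $Z_i$ can have neighbors in $R\setminus B_i$.

Suppose some $v\in R$ lies in every $B_i$, which includes the case $m=0$. Then $v$ and its $m$ cheapest paths form a connected set $K_{m+1}\subseteq R$. It is adjacent to every $K_i$ and costs at most $(m+1)\beta$. The set $N(R)\cup K_{m+1}$ costs at most $a^2\beta$, so its removal leaves a heavy component $R'\subsetneq R$. Discarding the sets $K_i$ not adjacent to $R'$ gives a smaller configuration.

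Otherwise, remove $N(R)\cup\bigcup_iZ_i$, which costs at most $m(a+1)\beta\le a^2\beta$. A heavy component $F\subseteq R$ remains. For each $i$, it is contained in $B_i$ or disjoint from it. Hence it is disjoint from some $B_i$. Replace $K_i$ by $K_i\cup B_i$, and replace $R$ by the component of $G[R\setminus B_i]$ containing $F$. Discarding the sets not adjacent to the new $R$ again gives a smaller configuration. This contradiction shows that $Z$ exists.

Now apply this separator recursively to every component with more than $t_0$ terminals. The components that are split while their terminal count lies in $(2^it_0,2^{i+1}t_0]$ are pairwise disjoint, and there are at most $N/(2^it_0)$ of them. By Cauchy–Schwarz, the total cost is at most
$$a^2\sum_{i\ge0}\sqrt{N/(2^it_0)}\,\sqrt{9N}\le11a^2N/\sqrt{t_0}\le\gamma N.\qquad∎$$

### 6.2 The case of low sampling rates

We need an edge partition theorem in which the block size is linear in $h$ when the degree is comparable to $h$. It is proved in Section 7.

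**Lemma 10** *Let $\Gamma$ have $n$ vertices, maximum degree at most $\Lambda$ with $\Lambda\ge1$, and $\nabla(\Gamma)\le h$. For $\eta\in(0,1/2]$, there is a partition of $V(\Gamma)$ that cuts at most $\eta\Lambda n$ edges and has blocks of size at most $((1+h/\Lambda)/\eta)^{C_3}\Lambda$.*

Put $\delta=\gamma/98$. Choose the least positive integer $R$ such that
$$\log_2(MR/\delta)\le\delta R,\qquad\text{where }M=\big((1+2ph)R^2/\delta\big)^{C_3}.\tag{4}$$
Both $R$ and $M$ are bounded by polynomials in $(1+ph)/\gamma$. In this subsection we assume $p\le1/R$. Put $s=\lfloor1/(Rp)\rfloor$, so that $p\le1/(Rs)\le2p$.

**Lemma 11** *Let $\nabla(G)\le h$ and $T\subseteq V(G)$. Let $U$ contain each terminal with probability $1/s$ and each other vertex with probability $1/(Rs)$, independently. The smallest set that $(MR/\delta+1)$-scatters $T$ in $G[U]$ has expected size at most $49\delta|T|/s$.*

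*Proof* Place each nonterminal independently and uniformly in one of the sets $W_{j,i}$, for $1\le j\le R$ and $1\le i\le s$. In $R$ rounds we build simple graphs $H_1,\dots,H_R$ on $T$. Each has maximum degree at most $s$, and their union is a minor of $G$. For a partition $\Pi$ of $T$, let $\mathrm{cut}_j(\Pi)$ count the edges of $H_1,\dots,H_j$ cut by $\Pi$, with multiplicity.

*Choosing a partition.* Before round $j$, apply Lemma 10 to the simple graph $H_1\cup\dots\cup H_{j-1}$, with $\Lambda=Rs$ and $\eta=\delta/R^2$. Multiplicities are at most $R$. We therefore obtain a partition $\Pi_j$ with blocks of size at most $MRs$ and
$$\mathrm{cut}_{j-1}(\Pi_j)\le\delta s|T|.\tag{5}$$
After the last round, define $\Pi_{R+1}$ in the same way.

*Building $H_j$.* With fresh randomness, place each terminal independently and uniformly in one of $T_1,\dots,T_s$. The set $U_{j,i}=T_i\cup W_{j,i}$ has the same distribution as $U$. Let $\nu_{j,i}$ be the maximum number of disjoint $\Pi_j$-paths in $G[U_{j,i}]$.

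Independently assign each block of $\Pi_j$ to one of two sides by a fair coin, giving $T=A\cup B$. Let $m_{i',i}$ be the maximum number of disjoint paths from $T_{i'}\cap A$ to $T_i\cap B$ whose inner vertices lie in $W_{j,i}$.

Given the sets $W_{j,i}$ and the sides, the pair $(T_{i'}\cap A,T_i\cap B)$ has the same distribution for all $i'$. Each $\Pi_j$-path joins opposite sides with probability $1/2$. Hence
$$\mathbf Em_{i',i}=\mathbf Em_{i,i}\ge\tfrac12\mathbf E\nu_{j,i}.$$

Fix $i$. Take a maximum path system for every $i'$, and send $1/s$ units along each path from $A$ to $B$. No vertex carries more than one unit. The paths have distinct sources, so each source has demand $1/s$.

Apply Lemma 2 to the union of these directed paths. Sources have no incoming arcs, so they are leaves of the resulting trees. Contract the nonterminals of each tree into its sink. Keep the edges from that sink to $s$ sources of its tree, or to all of them if there are fewer. This gives at least $\frac13\sum_{i'}m_{i',i}$ edges.

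Let $H_j$ consist of these edges, over all $i$. Different $i$ use different sinks, so $H_j$ is simple. Each sink has degree at most $s$, and each source gets at most one edge for each $i$. Every edge of $H_j$ is cut by $\Pi_j$, and
$$\mathbf E|E(H_j)|\ge\frac s6\sum_i\mathbf E\nu_{j,i}.\tag{6}$$
The sets $W_{j,i}$ are disjoint, and no contraction merges two terminals. So all contractions can be made simultaneously, and the union of the $H_j$ is a minor of $G$.

*Bounding the number of edges.* Let $\psi(x)=\max\{0,\log_2(x/(\delta s))\}$, and define
$$\Phi_j=\min_\Pi\Big(\frac{\mathrm{cut}_j(\Pi)}s+\sum_{v\in T}\psi(|\Pi(v)|)\Big).$$
Clearly $\Phi_0\ge0$. Taking $\Pi=\Pi_{R+1}$ and using (4) and (5) gives $\Phi_R\le2\delta R|T|$.

Let $\Pi'$ attain $\Phi_j$, and let $\Pi''$ be the common refinement of $\Pi'$ and $\Pi_j$. Call $v$ *halved* if $|\Pi'(v)|\ge2\delta s$ and $|\Pi''(v)|\le|\Pi'(v)|/2$. Let $y$ be the number of halved vertices, and let $z$ be the number of edges of $H_j$ cut by $\Pi'$.

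At most $\delta s|T|$ edges of $H_j$ lie inside blocks of $\Pi'$ of size less than $2\delta s$. Any other edge not cut by $\Pi'$ has a halved endpoint, because $\Pi_j$ cuts it. Thus
$$|E(H_j)|\le z+\delta s|T|+sy.$$
Passing from $\Pi'$ to $\Pi''$ lowers $\psi$ by at least $1$ at every halved vertex and raises it nowhere. By (5), it raises $\mathrm{cut}_{j-1}$ by at most $\delta s|T|$. Therefore
$$\Phi_{j-1}\le\Phi_j-z/s-y+\delta|T|\le\Phi_j-|E(H_j)|/s+2\delta|T|.$$
Summing over $j$ gives $\sum_j|E(H_j)|\le4\delta Rs|T|$.

*Scattering the sample.* By (6), some fixed pair $(j,i)$ has $\mathbf E\nu_{j,i}\le24\delta|T|/s$. By Lemma 1, deleting at most $48\delta|T|/s$ vertices in expectation separates the blocks of $\Pi_j$ in $G[U_{j,i}]$.

Also delete each sampled terminal whose block has more than $MR/\delta$ other sampled terminals. The set $T_i$ is independent of $\Pi_j$, so by Markov's inequality this deletes at most $\delta|T|/s$ vertices in expectation. Every remaining component has at most $MR/\delta+1$ terminals. ∎

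*Proof (of Lemma 5)* Suppose $p>1/R$. Then $h\le R\cdot ph$, so $t_0$ in Lemma 9 is polynomial in $(1+ph)/\gamma$. Intersect the set of that lemma with $U$. The expected cost is at most $\gamma pN$.

Suppose $p\le1/R$. Costs are at most $1$, and the minimum size of a scattering set is monotone in $U$. So it suffices to bound that size for a $1/(Rs)$-sample. Generate this sample by first keeping each terminal with probability $1/R$, deleting the other terminals from $G$, and then sampling as in Lemma 11. That lemma bounds the expected size by
$$49\delta|T|/(Rs)\le98\delta p|T|\le\gamma pN.\qquad∎$$

## 7 Proof of Lemma 10

Let $\lambda=1+h/\Lambda$, $L=\lceil1100\lambda\eta^{-14}\rceil$ and $K=L^4$.

If $\eta\Lambda<100L^2$, then $h\le\lambda\Lambda$ is polynomial in $\lambda/\eta$. Apply Lemma 9 with unit costs, $T=V(\Gamma)$, $N=n$ and $\gamma=\eta$. Take the remaining components as blocks, and make each deleted vertex a block of its own. This proves the lemma in that case.

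From now on $\eta\Lambda\ge100L^2$. Repeatedly remove, as a block, a nonempty set $A$ with $|A|\le K\Lambda$ that has at most $\eta\Lambda|A|$ edges to the other remaining vertices. If this exhausts $\Gamma$, we are done.

Otherwise, call the remainder $\Gamma$ and its order $n$. Every nonempty set $A$ of size at most $K\Lambda$ now has more than $\eta\Lambda|A|$ outgoing edges. In particular, all degrees lie in $[\eta\Lambda,\Lambda]$. We will derive a contradiction.

*Claim* Let $P$ be simple random walk on $\Gamma$, and let $\rho=1-\eta^2/2$. For all vertices $x,y$ and all $i\ge1$,
$$P^i(y,x)\le\frac2{\eta^2\Lambda}\Big(\frac1K+\rho^i\Big).\tag{7}$$

*Proof* Let $f_i(y)=P^i(y,x)$, $\theta=2/(\eta K\Lambda)$ and $g_i=\max\{0,f_i-\theta\}$. By reversibility, $\sum_y\deg(y)f_i(y)=\deg(x)\le\Lambda$. So the support of $g_i$ has size at most $K\Lambda/2$.

Restrict $P$ to the union of the supports of $g_i$ and $g_{i+1}$. The restriction is self-adjoint and has nonnegative entries, so its norm equals its largest eigenvalue. By Lemma 3 this is at most $\rho$. Since $g_{i+1}\le Pg_i$ pointwise,
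$$\|g_{i+1}\|^2\le\langle g_{i+1},Pg_i\rangle\le\rho\|g_{i+1}\|\,\|g_i\|.$$
Also $\|g_1\|^2\le\|f_1\|^2\le1/\eta$. Cauchy–Schwarz gives $(Pg)(y)\le\|g\|/(\eta\Lambda)$ for every $g$. Hence, for $i\ge2$,
$$f_i(y)\le\theta+(Pg_{i-1})(y)\le\theta+\rho^{i-2}\eta^{-3/2}/\Lambda.$$
As $\rho^2>1/2$, this implies (7). For $i=1$, use $f_1\le1/(\eta\Lambda)$. ∎

Let each vertex point to a uniformly random neighbor, and mark each vertex as a *root* with probability $1/L$, all independently. The *orbit* of a vertex is the sequence obtained by following pointers from it, starting with the vertex itself.

Group each vertex with the first root on its orbit, and delete it if there is none. The groups are disjoint and connected. Contracting them gives a minor $H$ with
$$\mathbf E|E(H)|\le h\,\mathbf E|V(H)|=hn/L.\tag{8}$$

Call an ordered edge $(u,v)$ of $\Gamma$ *good* if both orbits reach roots in fewer than $L$ steps and their first roots differ. Expose the pointers one at a time. The first $L$ terms of the two orbits are $2L$ distinct vertices, except with probability at most $4L^2/(\eta\Lambda)\le0.04$. Given this, both parts contain a root with probability at least $(1-1/e)^2$. So each ordered edge is good with probability at least $1/4$.

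Let $m_{r,r'}$ count the good edges whose ordered pair of roots is $(r,r')$. Then
$$\mathbf E\sum m_{r,r'}\ge\eta\Lambda n/4.\tag{9}$$

Next consider good edges $(u,v)$ and $(u',v')$, possibly equal, with the same pair of roots. The paths from $u$ and $u'$ to their root first meet at some $y$, after $a$ and $a'$ steps. Those from $v$ and $v'$ first meet at some $z$, after $b$ and $b'$ steps. All four numbers lie in $\{0,\dots,L-1\}$. The pointers used belong to distinct vertices, so they are independent. Therefore
$$\mathbf E\sum m_{r,r'}^2\le\sum_{a,a',b,b'}\ \sum_{u\sim v,\;u'\sim v'}\ \sum_{y,z}P^a(u,y)P^{a'}(u',y)P^b(v,z)P^{b'}(v',z).$$

Reversibility gives $P^{a'}(u',y)\le P^{a'}(y,u')/\eta$ and $P^b(v,z)\le P^b(z,v)/\eta$. The two adjacency indicators are at most $\Lambda P(u',v')$ and $\Lambda P(v,u)$. With these substitutions the inner sums become a trace. By (7),
$$\mathbf E\sum m_{r,r'}^2\le\frac{\Lambda^2}{\eta^2}\sum_{a,a',b,b'}\operatorname{tr}P^{a+a'+b+b'+2}\le\frac{2\Lambda n}{\eta^4}\Big(\frac{L^4}K+\frac{16}{\eta^8}\Big)\le\frac{34\Lambda n}{\eta^{12}}.\tag{10}$$

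At most $2|E(H)|$ of the numbers $m_{r,r'}$ are nonzero. Cauchy–Schwarz, (9) and (10) give
$$2\,\mathbf E|E(H)|\ge\frac{(\mathbf E\sum m_{r,r'})^2}{\mathbf E\sum m_{r,r'}^2}\ge\frac{\eta^{14}\Lambda n}{544}.$$
With (8), this yields $L\le1088(h/\Lambda)\eta^{-14}$, contrary to the choice of $L$. ∎

## 8 A gap instance and an instance of large treewidth

First, the number of rounds must grow polynomially with $\nabla(G)/\bar d$.

**Proposition 1** *There is $\alpha>0$ such that the following holds for infinitely many $N$ and every integer $b\ge1$. Some unweighted Max-Cut instance has $\bar d\ge b$, $\nabla(G)\le N\bar d$, and additive gap at least $1/4$ after $N^\alpha$ SA rounds.*

*Proof* By [8], there are $N$-vertex graphs whose Max-Cut integrality ratio is at least $3/2$ after $N^\alpha$ rounds. We may assume they have no isolated vertices. Their optimum is at least $1/2$, so their additive gap is at least $1/4$.

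Replace every vertex by $b$ nonadjacent twins. Some optimal cut keeps twins together, so the optimum is unchanged. Copying the SA solution to the twins preserves its value. Finally, $\bar d\ge b$ and $\nabla(G)\le Nb/2$. ∎

Second, Theorem 4 cannot be reduced to the case of treewidth $O(\bar d)$ by deleting a few constraints.

**Proposition 2** *There are $\epsilon_0>0$ and graphs with arbitrarily large $\bar d$ and $\nabla(G)\le3\bar d$, such that deleting any $\epsilon_0$ fraction of the edges leaves treewidth $\Omega(\bar d^{\,2})$.*

*Proof* Let $b$ be even, and let $F$ be a cubic expander on $b^2$ vertices. Take one copy of $F$ at level $1$. For every edge of a copy at level $j<b$, take a new copy at level $j+1$.

A *chain* is a sequence of edges $e_1,\dots,e_b$, where $e_1$ lies at level $1$ and $e_{j+1}$ lies in the copy belonging to $e_j$. The graph $G$ has the vertices of all copies and one vertex per chain. Its only edges join each chain to the $2b$ endpoints of its edges. Chains make up at least half of the vertices, so $2b\le\bar d\le4b$.

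The construction gives a tree decomposition with one bag per copy and one per chain. Adjacent bags share at most $2b$ vertices. After these shared sets are made into cliques, each bag induces a subgraph of $F$ plus at most $2b$ further vertices.

Every minor of $G$ inherits such a decomposition, with minors of $F$ in place of $F$. A minor of $F$ has at most $3b^2/2$ edges, so it has a vertex of degree at most $2b$. Remove redundant bags and look at the vertices that occur only in one leaf bag. One of them has degree at most $6b$. Hence every minor of $G$ is $6b$-degenerate, and $\nabla(G)\le6b$.

Now delete an $\epsilon_0$ fraction of the edges of $G$. Some copy loses at most this fraction of its incident edges. All edges of that copy lie in equally many chains, so all but a $2\epsilon_0$ fraction of them survive as paths of length two. For small $\epsilon_0$, the expansion of $F$ forces this subdivision to have treewidth $\Omega(b^2)$. ∎
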